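# Optimal Sample Complexity of Bilevel Optimization with Sampled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity guarantees for constrained stochastic bilevel optimization usually assume that the constraints are known exactly. We study problems in which the objectives and the constraints of both levels are available only through samples. The lower level may have coupled nonlinear inequalities without strict complementarity, or linear equalities of any rank. We give a filtered penalty method that finds an $\epsilon$-KKT point with $O(\epsilon^{-4})$ samples under bounded variance, and with $O(\epsilon^{-3})$ samples under mean-squared smoothness. Both bounds are dimension-free and optimal. Under bounded variance, the constraint values and the lower-level gradient are sampled only at the initial point, $O(\epsilon^{-2})$ times. For lower-level equalities, a matrix-free variant needs $O(\epsilon^{-4})$ Hessian- and Jacobian-vector products, or $O(\epsilon^{-6})$ first-order samples. The results follow from a theorem on general expectation-constrained programs, which also improves the $\epsilon^{-5}$ bound for single-level problems to the optimal $\epsilon^{-3}$.

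## 1 Introduction

Stochastic gradient descent finds a point with $\mathbb E\|\nabla F\|\le\epsilon$ using $O(\epsilon^{-4})$ samples. When the samples are smooth in mean square, variance reduction lowers this to $O(\epsilon^{-3})$ [10]. Neither rate can be improved [3].

Xiao, Shen, Yin and Chen [22] showed that the first rate survives, up to logarithms, in bilevel problems with constraints $Bx=e$ in the upper level (UL) and $Ay+h(x)=c$ in the lower level (LL). They bound the mean squared gradient norm, so their $\epsilon^{-2}$ corresponds to our $\epsilon^{-4}$.

Their method, AiPOD, projects onto both feasible sets, so it needs $A$, $B$ and $h$ exactly. In applications these objects often come from data: the marginals of a transport problem and the demands of a network are expectations. Sampled constraints have been costly even in single-level optimization, where the best bound we know of is $\epsilon^{-5}$ with smooth samples [1, 7, 15]. This leads to the question

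> *Can a constrained bilevel problem be solved at the rates of unconstrained single-level optimization when none of its constraints is known?*

We show that it can. We consider

$$
\begin{aligned}
&\min_x\ F(x):=f(x,y^*(x))\quad\text{s.t.}\quad b(x)\in K_0,\\
&y^*(x):=\arg\min_y\{g(x,y):\ a_i(x,y)=0\ (i\in E),\ \ a_i(x,y)\le0\ (i\in I)\}.
\end{aligned}\tag{1}
$$

Here $f,g,a,b$ are expectations, and $K_0$ is a known closed convex set such as $\{0\}$ or an orthant. The function $g$ is strongly convex in $y$. Each $a_i$ is affine in $y$ for $i\in E$ and convex in $y$ for $i\in I$.

### 1.1 Contributions

**C1)** We solve (1) to $\epsilon$-KKT accuracy with $O(\epsilon^{-4})$ samples, or $O(\epsilon^{-3})$ smooth samples (Theorem 4). Without LL inequalities, $O(\epsilon^{-4})$ matrix-vector products or $O(\epsilon^{-6})$ first-order samples suffice. To our knowledge, these are the first optimal rates for bilevel problems with sampled constraints.

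**C2)** We obtain the rates $\epsilon^{-4}$ and $\epsilon^{-3}$ for every regular program $\min\{f(z):c(z)\in K\}$ with sampled $f$ and $c$ (Theorems 1–3). The closed set $K$ may be nonconvex, and regularity is needed only near the feasible set. The first rate uses only $O(\epsilon^{-2})$ constraint values, the number needed to estimate $c$ at a single point.

**C3)** We prove matching lower bounds (Theorem 5). When the constraints dominate the curvature and the noise, our derivative counts for the general program are optimal up to a universal constant.

| Method | Problem | Constraints | Bounded variance | Smooth samples |
|---|---|---|---|---|
| AiPOD [22] | bilevel | exact equalities | $\tilde O(\epsilon^{-4})$ | – |
| [4] | single-level | sampled | $O(\epsilon^{-6})$ | – |
| [1, 7, 15] | single-level | sampled | – | $\tilde O(\epsilon^{-5})$ |
| **This paper** | both | sampled | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-3})$ |

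*Table 1. Total sample complexity. The criterion in [4] has a stricter complementarity tolerance than ours.*

### 1.2 Technical challenges

**T1)** A step of length $\epsilon$ decreases an exact penalty function by about $\epsilon^2$. An error $\delta$ in the constraint value changes that function by about $\delta$. The usual analysis therefore needs $\delta\approx\epsilon^2$, which is too expensive. We must work with $\delta\approx\epsilon$.

**T2)** Redundant constraints make multipliers nonunique, and changes of the LL active set make $F$ nonsmooth. We cannot assume that there is a smooth multiplier map or hypergradient to track.

**T3)** Constraint qualifications for nonlinear problems hold only near the feasible set. The iterates must stay near this unknown set, although the noise has only two moments.

### 1.3 Related works

**Bilevel optimization.** Without constraints, the rate $\tilde O(\epsilon^{-4})$ with second-order samples is proved in [5]. With first-order samples, the optimal rate is $\epsilon^{-6}$ [12, 17]. Known LL constraints are treated in [14, 18, 21, 22].

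**Expectation constraints.** With exact nonlinear equalities, stochastic SQP attains $\epsilon^{-4}$ up to logarithms [8]. With sampled constraints, [1, 15] obtain $\epsilon^{-5}$ under a regularity condition of the form (4) below. In [7], the derivative count drops to $\epsilon^{-3}$, but the value count stays at $\epsilon^{-5}$. Prox-linear methods [23] show the same split, for a stronger notion of stationarity.

**Ideas we use.** Trust-region steps on a linearized penalty are classical [11]. Distance penalties for nonconvex sets appear in [13]. Our filter has the form of the corrected trackers in [6, 19]. We also use derivative integration [2], SPIDER [10], and the online-to-nonconvex conversion of [9]. The new ingredient is Theorem 1: with a filter gain of order $\epsilon$, a penalty method tolerates arbitrary value errors of order $\epsilon$.

## 2 FiPen: A Filtered Penalty Method

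### 2.1 Preliminaries

Section 4 reduces (1) to the program

$$\min_{z}\ f(z)\quad\text{s.t.}\quad c(z)\in K,\tag{2}$$

where $f,c$ are $C^1$ and $K$ is known, closed and nonempty. Write $J=\nabla c$ and $D(u)=\operatorname{dist}(u,K)$, and let $p(u)$ be a measurable choice of a nearest point of $K$ to $u$. A vector is *normal to $K$ at $p$* if it is a nonnegative multiple of $u-p$ for some $u$ having $p$ as a nearest point.

Matrix norms are operator norms unless marked $F$. The letter $C$ denotes universal constants. The notation $O(\cdot)$ and the phrase "small $\epsilon$" may depend on the constants in our assumptions, but never on dimensions.

**The $\epsilon$-KKT point.** A random pair $(z,\lambda)$ is $\epsilon$-KKT if $\lambda$ is normal to $K$ at a point $p$ and

$$\mathbb E\|\nabla f(z)+J(z)^\top\lambda\|\le\epsilon,\qquad \mathbb E\|c(z)-p\|\le\epsilon .$$

For convex $K$, we also accept the usual feasibility and complementarity conditions in place of those involving $p$:

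$$\mathbb E\,D(c(z))\le\epsilon,\qquad \mathbb E\big[\sup\nolimits_{p'\in K}\langle\lambda,p'-c(z)\rangle\big]_+\le\epsilon .$$

Fix $R\in(0,\infty]$ and an initial point $z_0$ with $D(c(z_0))\le R/2$. Let $U$ be the connected component of $\{z:D(c(z))<R\}$ that contains $z_0$.

**Assumption 1.** On $U$, $\|\nabla f\|\le G$ and $\|J\|\le\ell$. Along segments in $U$, $\nabla f$ is $L$-Lipschitz and $J$ is $\rho$-Lipschitz.

**Assumption 2.** There is $s\in(0,\ell]$ such that, for all $z\in U$ and all $u$,

$$\|J(z)^\top(u-p(u))\|\ge s\,D(u)-2\ell\|u-c(z)\|.\tag{3}$$

For convex $K$, the map $u\mapsto u-p(u)$ is nonexpansive. Hence (3) is equivalent to its special case $u=c(z)$:

$$\|J(z)^\top\big(c(z)-p(c(z))\big)\|\ge s\,D(c(z)).\tag{4}$$

This condition allows redundant constraints.

Put $\Lambda=6G/s$ and $M=L+\Lambda\rho$, and take both to be positive.

**Assumption 3.** The function $P=f+\Lambda\, D\circ c$ satisfies $P(z_0)-\inf_UP\le\Delta$, where $\Delta>0$.

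**Assumption 4.** At each $z\in U$ we can draw fresh unbiased samples $\nabla\hat f,\hat J,\hat c$ with

$$\mathbb E\|\nabla\hat f-\nabla f\|^2\le\sigma_f^2,\qquad \mathbb E\|\hat J-J\|_F^2\le\sigma_1^2,\qquad \mathbb E\|\hat c-c\|^2\le\sigma_0^2(1+\|z-z_0\|^2).$$

The growth in the last bound accommodates sampled linear constraints. Put $\Sigma=\sigma_f+\Lambda\sigma_1>0$.

We say that the *samples are smooth* if, in addition, the variance of $\hat c$ is at most $\sigma_0^2$ on $U$, one sample can be evaluated at two points, and along segments in $U$,

$$\mathbb E\|\nabla\hat f(z)-\nabla\hat f(z')\|^2\le L^2\|z-z'\|^2,\qquad \mathbb E\|\hat J(z)-\hat J(z')\|_F^2\le\rho^2\|z-z'\|^2 .$$

Enlarging $\ell$ preserves all assumptions, so we take $(\Lambda\ell)^2\ge\Delta M$.

### 2.2 The basic algorithm

Set

$$r=\frac{\epsilon}{M},\qquad \delta=\ell r,\qquad \beta=\frac{\epsilon}{\Lambda\ell},\qquad N=\Big\lceil\frac{\Delta M}{\epsilon^2}\Big\rceil .$$

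We use a Huber penalty and its multiplier:

$$
H(u)=\Lambda\cdot\begin{cases}D(u)^2/(2\delta),&D(u)\le\delta,\\ D(u)-\delta/2,&D(u)>\delta,\end{cases}
\qquad
\lambda(u)=\Lambda\,\frac{u-p(u)}{\max\{\delta,D(u)\}} .
$$

The penalty is applied to a filtered constraint value $u_k$, which moves only slowly toward new estimates of $c$.

> **Algorithm 1 (FiPen).** For $k=0,\dots,N-1$:
>
> 1. Form an estimate $\hat c_k$ of $c(z_k)$. If $k=0$, set $u_0=\hat c_0$.
> 2. Compute $(d_k,w_k,\lambda_k)=\mathrm{Step}(z_k,u_k)$.
> 3. Set $z_{k+1}=z_k+d_k$ and $u_{k+1}=w_k+\beta(\hat c_k-u_k)$.
>
> Return $(z_k,\lambda_k)$ for a uniformly random $k<N$.

The vector $w_k$ is a linear prediction of the next filtered value. The correction in line 3 has size $\beta\delta\approx\epsilon^2$, which one step of descent can pay for. The prediction errors also have size $\epsilon^2$, and they are forgotten after $1/\beta\approx1/\epsilon$ steps. So $u_k$ stays within $O(\epsilon)$ of $c(z_k)$.

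> **Step 1** at $(z,u)$, given estimates $\nabla\hat f$ and $\hat J$ at $z$. Let $T=\max\{1,\lceil\Lambda\|\hat J\|^2/(\ell\epsilon)\rceil\}$ and $d^0=0$. For $t=0,\dots,T-1$, set
>
> $$u^t=u+\hat Jd^t,\qquad q^t=\nabla\hat f+\hat J^\top\lambda(u^t),\qquad d^{t+1}=d^t-\frac rT\,\frac{q^t}{\|q^t\|},$$
>
> with $0/0=0$. Return $d=d^T$, $w=u+\hat Jd^T$, and $\lambda=\lambda(u^{t})$ for a $t$ minimizing $\|q^t\|$.

The inner loop draws no samples.

### 2.3 Theoretical analysis

We analyze any routine that returns $(d,w,\lambda)$ with $\|d\|\le r$, where $\lambda$ is the average of $\lambda(u^t)$ over finitely many points $u^t$. If $K$ is nonconvex, we require that there be only one such point, as in Step 1. The *error* of a call is the least $e\ge0$ such that

$$
\begin{aligned}
f(z+d)+H(w)&\le f(z)+H(u)-r\|\nabla f(z)+J(z)^\top\lambda\|+re, &&\text{(5a)}\\
\|w-u-c(z+d)+c(z)\|&\le re/\Lambda, &&\text{(5b)}\\
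\operatorname{avg}_t\|u^t-u\|&\le\delta+re/\Lambda . &&\text{(5c)}
\end{aligned}
$$

Let $e_k$ be the error of the $k$th call. Let $\tau$ be the first $k<N$ with $D(c(z_k))>3R/4$, and put $\tau=N$ if there is none.

**Theorem 1 (Errors of order $\epsilon$ suffice).** *Let Assumptions 1–3 hold and let $\epsilon$ be small. Suppose that, for every $k$,*

$$\mathbb E[e_k^2\mathbf 1_{k<\tau}]\le C\epsilon^2,\qquad \mathbb E[\|\hat c_k-c(z_k)\|^2\mathbf 1_{k<\tau}]\le\delta^2.\tag{6}$$

*Then the event $\mathcal E=\{\tau=N\}$ has probability $1-O(\epsilon)$, and it is certain if $R=\infty$. With expectations restricted to $\mathcal E$, the output is $O(\epsilon)$-KKT, and its expected gradient residual is at most $C\epsilon$.*

The errors in (6) may be biased and arbitrarily dependent. Below, "finds an $O(\epsilon)$-KKT point" means the conclusion of Theorem 1.

**Theorem 2 (Sample complexity of FiPen).** *Under Assumptions 1–4 and for small $\epsilon$, FiPen with Step 1 finds an $O(\epsilon)$-KKT point using*

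*(a) at most $C\Delta M\Sigma^2\epsilon^{-4}$ samples of $(\nabla f,J)$ and $O(\epsilon^{-2})$ samples of $c$, the latter all taken at $z_0$;*

*(b) at most $C\Delta M\Sigma\,\epsilon^{-3}$ samples of $(\nabla f,J)$ and $O(\epsilon^{-3})$ samples of $c$, if the samples are smooth.*

The proofs are in Appendices A and B.

## 3 MF-FiPen: A Matrix-free Variant

### 3.1 Algorithm development

In bilevel problems $J$ contains a Hessian, which may be too large to form. In this section $K$ is convex. We observe only unbiased estimates of products $Jd$ and $J^\top\lambda$, with variances at most $\sigma_1^2\|d\|^2$ and $\sigma_1^2\|\lambda\|^2$. No Frobenius bound is needed.

> **Step 2** at $(z,u)$. Let $\bar\Sigma=\Sigma+G+\Lambda\ell$, $T=\lceil\bar\Sigma^2/\epsilon^2\rceil$, $d^0=0$ and $u^0=u$. For $t=0,\dots,T-1$, draw an estimate $q^t$ of $\nabla f(z)+J(z)^\top\lambda(u^t)$ and an estimate $j^t$ of $J(z)d^t$. Set
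>
> $$u^{t+1}=u^t+\frac{j^t}T,\qquad d^{t+1}=\operatorname{Proj}_{\|\cdot\|\le r}\Big(d^t-\frac{\sqrt2\,r\,q^t}{(\sum_{i\le t}\|q^i\|^2)^{1/2}}\Big).$$
>
> Return $d=\operatorname{avg}_{t<T}d^t$, $w=u^T$ and $\lambda=\operatorname{avg}_{t<T}\lambda(u^t)$.

MF-FiPen is Algorithm 1 with Step 2. It stores a constant number of vectors and solves no linear system.

### 3.2 Theoretical analysis

**Theorem 3 (Sample complexity of MF-FiPen).** *Let $K$ be convex and $\epsilon$ small. Let Assumptions 1–4 hold, with the product oracle in place of $\hat J$. Then MF-FiPen finds an $O(\epsilon)$-KKT point using at most $C\Delta M\bar\Sigma^2\epsilon^{-4}$ gradient samples and products, and $O(\epsilon^{-2})$ samples of $c(z_0)$.*

The proof is in Appendix C.

## 4 Applications to Constrained Bilevel Optimization

### 4.1 Sample complexity

Let $g$ and $a$ be $C^2$. Put $z=(x,y,\nu)$ and $\mathcal L=g+\langle\nu,a\rangle$, and define

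$$c(z)=\big(\nabla_y\mathcal L(z),\ (\nu_i,-a_i(x,y))_{i\in E\cup I},\ b(x)\big),\qquad K=\{0\}\times\prod\nolimits_iK_i\times K_0 .$$

Here $K_i=\mathbb R\times\{0\}$ for $i\in E$, and $K_i=\{(p,p')\ge0:pp'=0\}$ for $i\in I$. In the settings below, $c(z)\in K$ says exactly that $x$ is feasible, $y=y^*(x)$, and $\nu$ is an LL multiplier.

An $\epsilon$-KKT point of (1) means one of this instance of (2). For $I\neq\emptyset$, normality to $K$ gives the sign conditions of strong stationarity [20] at the nearby point $p$. Limits with vanishing residuals and bounded multipliers are M-stationary, by the definition of the limiting normal cone.

We assume that $b$ and $K_0$ satisfy (4) on $U$ with a constant $s_0>0$. Every consistent linear system does, with $s_0$ its least nonzero singular value. We treat two settings.

**Setting L (the lower level of [22]).** Here $I=\emptyset$ and $a=Ay+h(x)$, with $h(x)\in\operatorname{Ran}A$ for all $x$. The matrix $A$ has any rank, and its nonzero singular values are at least $s_0$. Assumption 1 holds with $R=\infty$, $\nabla^2_{yy}g\succeq\mu\,\mathrm{Id}$, and $F$ is bounded below. The initial point is arbitrary.

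**Setting G (general constraints).** Assumption 1 holds for some $R$. On $U$, $f$ is bounded below, $\nu$ is bounded, and $\nabla^2_{yy}\mathcal L\succeq\mu\,\mathrm{Id}$. Moreover, $\|\nabla_ya^\top\omega\|\ge s_0\|\omega\|$ for every $\omega$ supported on $\{i:|a_i|<3R\}$.

The last condition is a uniform version of linear independence for the active constraints. Strict complementarity is not assumed. The initial point in Setting G needs only the fixed accuracy $R/2$.

**Theorem 4 (Bilevel optimization with sampled constraints).** *In either setting, under Assumption 4, an $O(\epsilon)$-KKT point of (1) can be found with*

*(a) $O(\epsilon^{-4})$ samples, of which only $O(\epsilon^{-2})$ are samples of $c$, all at $z_0$;*

*(b) $O(\epsilon^{-3})$ samples, if the samples are smooth;*

*(c) the counts in (a) using only the product oracle for $J$, if $I=\emptyset$;*

*(d) $O(\epsilon^{-6})$ samples and no second derivatives, if $I=\emptyset$ and $\nabla g,\nabla a,\nabla b$ have unbiased samples of bounded variance.*

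*In Setting L, let $\eta$ be the block of $\lambda$ belonging to $b$. Then the output also satisfies*

$$\mathbb E\|\nabla F(x)+\nabla b(x)^\top\eta\|=O(\epsilon),\qquad \mathbb E\|y-y^*(x)\|=O(\epsilon).\tag{7}$$

The proof is in Appendix D. For $b(x)=Bx-e$, (7) bounds the projected hypergradient $\|(\mathrm{Id}-B^\dagger B)\nabla F(x)\|$ used in [22]. Assumption 4 then follows from the noise assumption of [22] and bounded variance of the samples of $A,B,e,h,\nabla h$.

### 4.2 Lower bounds

**Theorem 5 (Optimality).** *Fix $G,s,\Delta,\rho,\sigma_1>0$. There is an $\ell$ such that the following holds for small $\epsilon$. Consider the instances of (2), in all dimensions, that satisfy Assumptions 1–4 with $K=\{0\}$, $R=\infty$ and $L=\sigma_f=\sigma_0=0$. Every randomized algorithm that finds an $\epsilon$-KKT point on all of them needs at least*

$$C^{-1}\Delta\rho\,\sigma_1^2\,(G/s)^3\,\epsilon^{-4}$$

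*samples. With smooth samples, it needs at least $C^{-1}\Delta\rho\,\sigma_1(G/s)^2\epsilon^{-3}$.*

*The same bounds hold for reaching $\mathbb E\|\nabla F\|\le\epsilon$ in Setting L, even if only $\nabla h$ is noisy. If instead $\sigma_0>0$, then $\Omega(\sigma_0^2\epsilon^{-2})$ constraint values are necessary for (2).*

Appendix E proves this by reduction from [3]. When $L\le\Lambda\rho$ and $\sigma_f\le\Lambda\sigma_1$, the first two bounds match the derivative counts of Theorem 2 up to a universal constant. The exponent in Theorem 4(d) is the one shown to be optimal for unconstrained bilevel problems in [12].

## 5 Conclusions

Constrained bilevel problems retain the optimal rates of unconstrained stochastic optimization even when every constraint is sampled. The reason is that constraint values need only accuracy $\epsilon$, provided that the algorithm absorbs them slowly.

Three limitations remain. With LL inequalities, we prove approximate KKT conditions and do not claim Goldstein stationarity of $F$. The matrix-free variant does not cover those inequalities. Finally, we have not optimized the dependence of Theorem 4 on $\mu$ and $s_0$.

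## Appendix A. Theoretical Analysis for FiPen

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We take $\epsilon$ small enough that $\beta\le1$ and $\delta<R/4$, and we repeatedly use the identity $\beta\delta=r\epsilon/\Lambda$.

For $k<\tau$, the closed ball of radius $r$ around $z_k$ lies in $U$. Indeed, along a ray from $z_k$, the function $D\circ c$ grows at rate at most $\ell$ until the ray leaves $U$, and it must reach $R$ to do so. In particular, $z_\tau\in U$.

### A.1 Supporting lemma

**Lemma 1.** *(i) The function $H$ is $\Lambda$-Lipschitz, $\Lambda(D-\delta/2)\le H\le\Lambda D$, and*

$$H(u')\le H(u)+\langle\lambda(u),u'-u\rangle+\frac{\Lambda}{2\delta}\|u'-u\|^2.\tag{8}$$

*(ii) Let $z\in U$ and $\lambda=\operatorname{avg}_t\lambda(u^t)$, with only one point unless $K$ is convex. Put $\gamma=\operatorname{avg}_t\|u^t-c(z)\|$. If $D(c(z))\ge\delta+5\ell\gamma/s$, then $\|\nabla f(z)+J(z)^\top\lambda\|\ge2G$.*

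*Proof.* (i) The first two claims follow from the definition. For (8), replace $D(u')$ in $H(u')$ by its upper bound $\|u'-p(u)\|$. The resulting function of $u'$ is $(\Lambda/\delta)$-smooth. At $u'=u$ it has value $H(u)$ and gradient $\lambda(u)$.

(ii) It suffices to show that $\|J^\top\lambda\|\ge s\Lambda/2=3G$.

If there is one point $u'$, then $D(u')\ge\delta+4\ell\gamma/s$. By (3),

$$\|J^\top\lambda\|\ge\Lambda\big(s-2\ell\gamma/D(u')\big)\ge s\Lambda/2 .$$

Now let $K$ be convex, and write $c=c(z)$. For vectors $n,n'$, put $m=\max\{\delta,\|n\|\}$ and $m'=\max\{\delta,\|n'\|\}$. Then $\|n/m-n'/m'\|\le2\|n-n'\|/m$. Since $u-p(u)$ is nonexpansive,

$$\|\lambda-\lambda(c)\|\le2\Lambda\gamma/D(c)\le2\Lambda s/(5\ell).$$

By (4), $\|J^\top\lambda(c)\|\ge s\Lambda$. Hence $\|J^\top\lambda\|\ge3s\Lambda/5$. ∎

### A.2 Proof of Theorem 1

**Error of the filter.** Define

$$\xi_k=\big(\|\hat c_k-c(z_k)\|+\delta e_k/\epsilon\big)\mathbf 1_{k<\tau},\qquad \psi_0=\|u_0-c(z_0)\|,\qquad \psi_{k+1}=(1-\beta)\psi_k+\beta\xi_k .$$

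The update of $u_k$ gives

$$u_{k+1}-c(z_{k+1})=(1-\beta)(u_k-c(z_k))+\beta(\hat c_k-c(z_k))+\big[w_k-u_k-c(z_{k+1})+c(z_k)\big].$$

By (5b) and induction, $\|u_k-c(z_k)\|\le\psi_k$ for $k\le\tau$. By (6) and Minkowski's inequality, both $\xi_k$ and $\psi_k$ have $L^2$ norm at most $C\delta$.

Convexity gives $\psi_{k+1}^2\le\psi_k^2+\beta\xi_k^2$. Thus $\bar\psi=\max_{k\le N}\psi_k$ satisfies

$$\mathbb E\bar\psi^2\le\delta^2(1+C\beta N)=O(\epsilon).\tag{9}$$

Let $\gamma_k$ be the quantity in Lemma 1(ii) for the $k$th call. By (5c), for $k<\tau$,

$$\gamma_k\le\psi_k+\delta+\beta\xi_k\le\delta+\psi_k+\psi_{k+1}.\tag{10}$$

**Descent of the penalty function.** Put

$$\Gamma_k=\|\nabla f(z_k)+J(z_k)^\top\lambda_k\|,\qquad \bar e_k=\big(e_k+\epsilon(\xi_k+\psi_k)/\delta\big)\mathbf 1_{k<\tau}.$$

Then $\|\bar e_k\|_{L^2}\le C\epsilon$. For $k<\tau$, the correction in line 3 raises $H$ by at most $\Lambda\beta(\xi_k+\psi_k)$. Together with (5a), this gives

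$$f(z_{k+1})+H(u_{k+1})\le f(z_k)+H(u_k)-r\Gamma_k+r\bar e_k .\tag{11}$$

Sum over $k<\tau$. By Lemma 1(i) and Assumption 3, the total decrease of $f+H$ is at most $\Delta+\Lambda\delta/2+2\Lambda\bar\psi$. Let $\hat k$ be the output index. Since $rN\ge\Delta/\epsilon$, (9) gives

$$\mathbb E[\Gamma_{\hat k}\mathbf 1_{\hat k<\tau}]\le\frac{\Delta+O(\sqrt\epsilon)}{rN}+C\epsilon\le C\epsilon.\tag{12}$$

**The iterates stay near the feasible set.** Call an index $k<\tau$ *far* if $D(c(z_k))\ge\delta+5\ell\gamma_k/s$. We use (11) together with the bounds $|f(z_{k+1})-f(z_k)|\le Gr$ and $\bar e_k-G\le\bar e_k^2/G$.

If $k$ is far, then $\Gamma_k\ge2G$ by Lemma 1(ii), so

$$H(u_{k+1})\le H(u_k)+r\bar e_k^2/G .$$

If $k$ is not far, then $H(u_k)=O(\delta+\bar\psi)$ by (10), so

$$H(u_{k+1})\le O(\delta+\bar\psi)+r\bar e_k^2/G .$$

Put $S=(r/G)\sum_k\bar e_k^2$. Then $\mathbb ES=O(rN\epsilon^2)=O(\epsilon)$. Chaining the two inequalities from the last index that is not far, or from $0$ if there is none, gives

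$$\max_{k\le\tau}D(c(z_k))\le D(c(z_0))+O(\delta+\bar\psi)+S/\Lambda .\tag{13}$$

If $\tau<N$, the last two terms sum to more than $R/4$. Markov's inequality for $\bar\psi^2$ and for $S$ shows that this has probability $O(\epsilon)$.

**Feasibility and normality of the output.** By (12), the index $\hat k$ is far with probability $O(\epsilon)$. By (13), (9) and Cauchy–Schwarz,

$$\mathbb E[D(c(z_{\hat k}))\mathbf 1_{\hat k\text{ far}}]\le O(\epsilon)D(c(z_0))+O(\sqrt\epsilon)\,O(\sqrt\epsilon)+O(\epsilon)=O(\epsilon).$$

By (10), $\mathbb E[\gamma_{\hat k}\mathbf 1_{\hat k<\tau}]=O(\epsilon)$, so the remaining indices also contribute $O(\epsilon)$. Therefore

$$\mathbb E\big[(D(c(z_{\hat k}))+\gamma_{\hat k})\mathbf 1_{\mathcal E}\big]=O(\epsilon).$$

Drop the index $\hat k$. If $\lambda=\lambda(u')$ for one point $u'$, then $\lambda$ is normal at $p(u')$, and $\|c(z)-p(u')\|\le D(c(z))+2\gamma$.

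If $K$ is convex, then $\langle\lambda(u^t),p'-u^t\rangle\le0$ for all $p'\in K$. Averaging gives $\langle\lambda,p'-c(z)\rangle\le\Lambda\gamma$.

In both cases the output is $O(\epsilon)$-KKT. ∎

## Appendix B. Sample Complexity of FiPen

### B.1 Supporting lemmas

**Lemma 2 (Error of Step 1).** *Suppose that the closed ball of radius $r$ around $z$ lies in $U$. Put $\zeta=\|\nabla\hat f-\nabla f(z)\|+\Lambda\|\hat J-J(z)\|$. Then Step 1 has error at most $2\zeta+\epsilon$.*

*Proof.* Let $m(d)=\langle\nabla\hat f,d\rangle+H(u+\hat Jd)$. By (8),

$$m(d^{t+1})\le m(d^t)-\frac rT\|q^t\|+\frac{\Lambda\|\hat J\|^2r^2}{2\delta T^2}.$$

Summing gives $m(d)\le H(u)-r\min_t\|q^t\|+r\epsilon/2$. We also have

$$\min_t\|q^t\|\ge\|\nabla f+J^\top\lambda\|-\zeta,\qquad f(z+d)\le f(z)+\langle\nabla\hat f,d\rangle+r\zeta+r\epsilon/2 .$$

These three bounds prove (5a). The left side of (5b) is at most $r\zeta/\Lambda+\rho r^2/2\le r(\zeta+\epsilon)/\Lambda$. Finally, $\|\hat Jd^t\|\le\delta+r\zeta/\Lambda$, which gives (5c). ∎

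**Lemma 3 (Estimating the constraint).** *Let $\epsilon\le\Sigma$ and let $Q\ge1$ be an integer. Suppose that $Q=N$, or that $\hat c$ has variance at most $\sigma_0^2$ on $U$. Then the second bound in (6) can be met with*

- *$n_0=1+\lfloor2\sigma_0^2/\delta^2\rfloor$ values at every $Q$th iteration, and*
- *$n=\lceil4Q\Sigma^2/(\Lambda\ell)^2\rceil$ Jacobian-vector products at each remaining iteration.*

*Proof.* When $Q$ divides $k$, let $\hat c_k$ be the mean of $n_0$ fresh values. Otherwise, add to $\hat c_{k-1}$ the mean of $n$ independent copies of

$$\hat J(z_{k-1}+\theta d_{k-1})\,d_{k-1},\qquad\theta\sim\mathrm{Unif}[0,1].$$

Given the past and $k-1<\tau$, each copy has mean $c(z_k)-c(z_{k-1})$. Its variance is at most $r^2(\sigma_1^2+\rho^2r^2)\le2r^2\Sigma^2/\Lambda^2$.

The errors since the last restart, stopped at $\tau$, are martingale differences. The mean squared error in (6) is therefore at most

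$$\frac{\sigma_0^2}{n_0}+\frac{2Qr^2\Sigma^2}{n\Lambda^2}\le\delta^2.\qquad∎$$

### B.2 Proof of Theorem 2

By Theorem 1 and Lemma 2, it suffices to apply Lemma 3 and to ensure that $\|\zeta_k\mathbf 1_{k<\tau}\|_{L^2}\le\epsilon$.

(a) Fresh batches of $\lceil\Sigma^2/\epsilon^2\rceil$ derivative samples give the required bound on $\zeta_k$. Apply Lemma 3 with $Q=N$. Since $(\Lambda\ell)^2\ge\Delta M$, we have $n\le C\Sigma^2/\epsilon^2$. Multiplying by $N$ gives the derivative count. The $n_0=O(\epsilon^{-2})$ values are all drawn at $z_0$.

(b) Use SPIDER with period $Q'=\lceil\Sigma/\epsilon\rceil$. At the start of each period, average $n_1=\lceil4\Sigma^2/\epsilon^2\rceil$ derivative samples. At each other iteration, add the mean of $4Q'$ same-sample differences between $z_k$ and $z_{k-1}$. Orthogonality of the stopped errors gives

$$\|\zeta_k\mathbf 1_{k<\tau}\|_{L^2}\le\Sigma/\sqrt{n_1}+Mr/2\le\epsilon .$$

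This costs at most $CN\Sigma/\epsilon$ samples for small $\epsilon$.

Apply Lemma 3 with $Q=\lceil(\Lambda\ell)^2/(\Sigma\epsilon)\rceil$. Then $n\le C\Sigma/\epsilon$, and the number of values is at most $(1+N/Q)n_0=O(\epsilon^{-3})$. ∎

## Appendix C. Theoretical Analysis for MF-FiPen

The next lemma allows a small bias, which is needed for Theorem 4(d). In Step 2, put

$$\lambda^t=\lambda(u^t),\qquad m^t=q^t-\nabla f-J^\top\lambda^t,\qquad n^t=\frac\Lambda r(j^t-Jd^t).$$

**Lemma 4 (Error of Step 2).** *Suppose that the closed ball of radius $r$ around $z$ lies in $U$. Suppose also that, given the past, $m^t$ and $n^t$ have means of norm at most $\epsilon$ and second moments at most $\Sigma^2$. Then $\|e\|_{L^2}\le C\epsilon$.*

*Proof.* Call an adapted sequence $X^t$ *small* if its conditional means have norm at most $\epsilon$ and its conditional second moments are at most $4\bar\Sigma^2$. Splitting off the means and using orthogonality shows that

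$$\Big\|\frac1T\sum_{t<t'}X^t\Big\|_{L^2}\le\epsilon+\frac{2\bar\Sigma}{\sqrt T}\le3\epsilon\qquad(t'\le T).\tag{14}$$

The sequences $m^t$, $n^t$, $\langle m^t,d^t\rangle/r$ and $\langle\lambda^t,n^t\rangle/\Lambda$ are small.

By Lemma 1(i),

$$H(u^{t+1})-H(u^t)\le\frac{\langle\lambda^t,j^t\rangle+r\,o^t}{T},\qquad o^t:=\min\Big\{\frac{\Lambda\|j^t\|^2}{2r\delta T},\ \frac{2\Lambda\|j^t\|}{r}\Big\}.$$

The conditional second moment of $j^t$ is at most $(r\bar\Sigma/\Lambda)^2$. Hence $o^t$ has conditional mean at most $\epsilon^2/(2\Lambda\ell)\le\epsilon$ and conditional second moment at most $4\bar\Sigma^2$. So $o^t$ is also small.

Summing over $t$ and adding $\langle\nabla f,d\rangle$ gives

$$\langle\nabla f,d\rangle+H(w)-H(u)\le\operatorname{avg}_t\Big[\langle q^t,d^t\rangle-\langle m^t,d^t\rangle+\frac r\Lambda\langle\lambda^t,n^t\rangle+r\,o^t\Big].\tag{15}$$

The update of $d^t$ is adaptive online gradient descent on a ball of radius $r$. For every sequence $q^t$, its regret is at most $2\sqrt2\,r(\sum_t\|q^t\|^2)^{1/2}$ [16, Chapter 4]. Comparing with the best fixed point in the ball gives

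$$\operatorname{avg}_t\langle q^t,d^t\rangle\le-r\|\nabla f+J^\top\lambda\|+r\|\operatorname{avg}_tm^t\|+\frac{3r}T\Big(\sum_t\|q^t\|^2\Big)^{1/2}.$$

The last term has $L^2$ norm at most $3r\bar\Sigma/\sqrt T\le3r\epsilon$. Combining this with (14), (15) and $Lr^2\le r\epsilon$ proves (5a) with an error of $L^2$ norm at most $C\epsilon$.

For (5b), use $w-u-Jd=(r/\Lambda)\operatorname{avg}_tn^t$, together with (14) and $\rho r^2\le r\epsilon/\Lambda$. For (5c), use (14) and

$$\|u^t-u\|\le\delta+\frac r\Lambda\Big\|\frac1T\sum_{i<t}n^i\Big\| .\qquad∎$$

**Proof of Theorem 3.** The product oracle satisfies the hypothesis of Lemma 4 with zero bias. Lemma 3 uses only products, so we may apply it with $Q=N$. Theorem 1 then applies. The cost is at most $CN(T+n)\le C\Delta M\bar\Sigma^2\epsilon^{-4}$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Supporting lemma

**Lemma 5.** *Let $W\succeq\mu\,\mathrm{Id}$ and $\|W\|,\|A\|\le\ell$. Suppose that $\langle\alpha,\omega\rangle\ge0$ and $\|A^\top\omega\|\ge s_0\|\omega\|$. Then*

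$$\|(v,\alpha,\omega)\|=O(\vartheta),\qquad\text{where }\vartheta=\max\{\|Wv-A^\top\omega\|,\ \|Av+\alpha\|\}.$$

*Proof.* We have

$$\mu\|v\|^2\le\langle v,Wv-A^\top\omega\rangle+\langle\omega,Av+\alpha\rangle\le\vartheta(\|v\|+\|\omega\|),\qquad s_0\|\omega\|\le\ell\|v\|+\vartheta .$$

Substituting the second inequality into the first gives $\|v\|=O(\vartheta)$. The bound on $\omega$ follows, and $\|\alpha\|\le\vartheta+\ell\|v\|$. ∎

### D.2 Verification of Assumptions 2 and 3

We may take $\ell\ge\max\{1,s_0\}$. Write $u-p(u)=(v,(\alpha_i,\omega_i)_i,\eta)$, and put $W=\nabla^2_{yy}\mathcal L$ and $A=\nabla_ya$. The $x$-, $y$- and $\nu$-blocks of $J^\top(u-p(u))$ are

$$\nabla^2_{xy}\mathcal L\,v-\nabla_xa^\top\omega+\nabla b^\top\eta,\qquad Wv-A^\top\omega,\qquad Av+\alpha .\tag{16}$$

We first check the hypotheses of Lemma 5.

*Setting L.* The set $K$ is convex, so it suffices to consider $u=c(z)$. Then $\alpha=0$ and $\omega=-Ay-h(x)\in\operatorname{Ran}A$. Both hypotheses hold.

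*Setting G.* If $\|u-c(z)\|\ge R$, then $D(u)\le2\|u-c(z)\|$, and (3) is trivial. Otherwise $\|p(u)-c(z)\|<3R$.

For $i\in E$ we have $\alpha_i=0$. For $i\in I$, there are three cases:

- if the first coordinate of $p(u)_i$ is positive, then $\alpha_i=0$;
- if the second coordinate is positive, then $\omega_i=0$;
- if both vanish, then $\alpha_i,\omega_i\le0$.

Thus $\langle\alpha,\omega\rangle\ge0$. Moreover, $\omega_i\ne0$ forces the second coordinate of $p(u)_i$ to vanish, and hence $|a_i|<3R$. So $\|A^\top\omega\|\ge s_0\|\omega\|$.

In both settings, Lemma 5 now gives $\|(v,\alpha,\omega)\|=O(\|J^\top(u-p(u))\|)$. The condition on $b$ gives $\|\nabla b^\top\eta\|\ge s_0\|\eta\|-2\ell\|u-c(z)\|$. Using the first block of (16), we obtain

$$D(u)=O\big(\|J^\top(u-p(u))\|+\|u-c(z)\|\big).$$

This is (3) for a sufficiently small $s$.

In Setting G, Assumption 3 holds because $f$ is bounded below on $U$.

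In Setting L, let $\nu^*(x)=-(A^\dagger)^\top\nabla_yg(x,y^*(x))$, which is an LL multiplier. Let $\bar W$ be the average of $\nabla^2_{yy}g$ over the segment from $y^*$ to $y$. Then

$$\nabla_y\mathcal L(z)=\bar W(y-y^*)+A^\top(\nu-\nu^*),\qquad a(x,y)=A(y-y^*).$$

Apply Lemma 5 with $v=y-y^*$, $\alpha=0$ and $\omega=-AA^\dagger(\nu-\nu^*)$. This gives

$$\|y-y^*(x)\|=O(D(c(z))).\tag{17}$$

Decreasing $s$ increases $\Lambda$. By (17), we can therefore arrange that $P(z)\ge F(x)\ge\inf F$, which is Assumption 3.

Parts (a)–(c) now follow from Theorems 2 and 3, since $K$ is convex when $I=\emptyset$.

### D.3 First-order oracles

The only second derivatives in $J$ are $\nabla^2_{yx}\mathcal L$ and $\nabla^2_{yy}\mathcal L$. Each product with these blocks or their transposes is a block of $\nabla^2_{(x,y)}\mathcal L\,v$ for a known vector $v$. Keeping $\nu$ fixed, estimate that product by the corresponding block of

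$$\frac{\|v\|}{r}\Big[\nabla_{(x,y)}\hat{\mathcal L}\big((x,y)+rv/\|v\|\big)-\nabla_{(x,y)}\hat{\mathcal L}(x,y)\Big],$$

using independent samples. If $v=0$, return $0$. In Setting L, use $g$ in place of $\mathcal L$, since the relevant blocks are the same. In Setting G, $\nu$ is bounded. So in both settings the gradient samples have bounded variance.

The bias is at most $\rho r\|v\|/2$, and the variance is $O(\|v\|^2/r^2)$. Since $\Lambda\rho r\le\epsilon$, Lemma 4 applies with $\Sigma=O(1/\epsilon)$. Each call to Step 2 then costs $O(\epsilon^{-4})$ samples.

Also $\|z_k-z_0\|\le rN=O(1/\epsilon)$, so $\hat c(z_k)$ has variance $O(\epsilon^{-2})$. A fresh batch of $O(\epsilon^{-4})$ values therefore satisfies (6). Multiplying by $N=O(\epsilon^{-2})$ proves (d).

### D.4 The hypergradient

In Setting L, $y^*$ is differentiable with bounded Jacobian [22, Lemmas 2–3]. The same then holds for $z^*(x)=(x,y^*(x),\nu^*(x))$. Put $Z=\nabla z^*(x)$.

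Along $z^*(x)$, the functions $\nabla_y\mathcal L$ and $a$ vanish identically. The $\alpha$-block of the output multiplier is zero. The chain rule therefore gives

$$Z^\top\big(\nabla f(z^*)+J(z^*)^\top\lambda\big)=\nabla F(x)+\nabla b(x)^\top\eta .$$

Neither $\nabla f$ nor $J$ depends on $\nu$, and $\|\lambda\|\le\Lambda$. Hence

$$\|\nabla F(x)+\nabla b(x)^\top\eta\|\le\|Z\|\big(\|\nabla f(z)+J(z)^\top\lambda\|+M\|y-y^*(x)\|\big).$$

Together with (17), this proves (7). ∎

## Appendix E. Proof of Theorem 5

We use [3, Theorem 3] and the construction in its proof. Consider $L'$-smooth functions $\varphi$ with $\varphi(0)-\inf\varphi\le\Delta$. The oracle returns the exact value and an unbiased gradient of variance at most $\sigma^2$. For small $\epsilon$:

- finding $x$ with $\mathbb E\|\nabla\varphi(x)\|\le\epsilon$ requires $C^{-1}\Delta L'\sigma^2\epsilon^{-4}$ samples;
- if the gradient samples are $L'$-Lipschitz in mean square and each can be queried at two points, it requires $C^{-1}\Delta L'\sigma\epsilon^{-3}$ samples.

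The hard functions have the form $\varphi=\varphi_0+\frac\kappa2\|x\|^2$. The coefficient $\kappa\in(0,L']$ is known, and $\varphi_0$ is $B$-Lipschitz with $B=C\sqrt{L'\Delta}$.

**Making the function Lipschitz.** As in [9], we flatten the quadratic term. Put

$$\tilde\varphi(x)=\varphi(x)-\tfrac\kappa2\big(\|x\|-2B/\kappa\big)_+^2 .$$

This function is $3B$-Lipschitz and $2L'$-smooth, and its oracle is simulated by the oracle for $\varphi$. The mean-square Lipschitz constant at most doubles.

Inside the ball of radius $2B/\kappa$, we have $\tilde\varphi=\varphi$. Outside it, the radial derivative of $\tilde\varphi$ is at least $B\ge\|\nabla\varphi(0)\|$. So the initial gap is still at most $\Delta$. Replacing any output outside the ball by $0$ shows that both lower bounds hold for $\tilde\varphi$.

**The reduction.** Put $\Lambda_0=G/s$, $L'=\Lambda_0\rho/2$ and $\sigma=\Lambda_0\sigma_1$. For $z=(x,y)$ with scalar $y$, define

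$$f(z)=Gy,\qquad c(z)=sy-\tilde\varphi(x)/\Lambda_0,\qquad z_0=(0,\tilde\varphi(0)/G).$$

Assumptions 1, 2 and 4 hold with $\ell=s+3B/\Lambda_0$. Assumption 3 holds because $P(z)\ge\tilde\varphi(x)$ and $P(z_0)=\tilde\varphi(0)$.

The gradient residual is

$$\Gamma=\big\|\big(-\lambda\nabla\tilde\varphi(x)/\Lambda_0,\ G+s\lambda\big)\big\| .$$

Say that a run *passes* if $|G+s\lambda|\le G/2$. In that case $|\lambda|\ge\Lambda_0/2$, so $\|\nabla\tilde\varphi(x)\|\le2\Gamma$. If $\mathbb E\Gamma\le\epsilon$, a run fails with probability at most $2\epsilon/G$.

Run the algorithm twice independently. Return the first passing $x$, or $0$ if both runs fail. Then, for small $\epsilon$,

$$\mathbb E\|\nabla\tilde\varphi(x)\|\le4\epsilon+4B\epsilon^2/G^2\le5\epsilon .$$

Substituting $L'$ and $\sigma$ gives the two stated bounds.

**The bilevel case.** Take $f=Gy$, $g=y^2/2$, $A=s$ and $h=-\tilde\varphi/\Lambda_0$, with no UL constraint. This instance belongs to Setting L, only $\nabla h$ is noisy, and $F=\tilde\varphi$. The same bounds follow.

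**Constraint values.** Take $f=0$ and $c(z)=s(z-\theta)$ on $\mathbb R$, with $z_0=0$ and $|\theta|\le\Delta/(6G)$. Let the value noise be Gaussian with variance $\sigma_0^2$. Derivatives carry no information about $\theta$. An $\epsilon$-KKT point estimates the Gaussian mean $s\theta$ with mean absolute error at most $\epsilon$, which requires $\Omega(\sigma_0^2\epsilon^{-2})$ samples. ∎
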